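# How far the choice of divergence can extend Wilks' theorem for a high-dimensional mean

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Empirical likelihood and its least-squares version minimize a convex divergence over weights that sum to one. We ask how fast the dimension $p$ can grow with the sample size $n$ if any fixed divergence may be used and the statistic is standardized as a $\chi^2_p$ variable. The best possible order is $n/\log n$. We construct a divergence, allowing negative weights, whose standardized statistic is asymptotically standard normal under the Bai–Saranadasa model with eight moments, whenever $p\to\infty$ and $p\le an/\log n$ for a certain constant $a>0$. Conversely, for normal data, every convex divergence that is three times continuously differentiable near its minimum fails along some sequence with $p$ of order $n/\log n$. With twelve moments and $p=o(n^{5/6})$, a Cressie–Read statistic has the standard limit if and only if $p=o(n^{2/3})$, except at the indices $(1\pm\sqrt{17})/2$, where the condition is $p=o(n^{4/5})$.

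*Some key words*: Asymptotic normality; Cressie–Read divergence; Empirical likelihood; High-dimensional data; Lower bound; Wilks' theorem.

## 1. INTRODUCTION

Empirical likelihood (Owen, 1988, 1990) tests a hypothesis by measuring how far the sample must be reweighted to satisfy it. In fixed dimension many measures of distance give the same chi-squared limit, and they have been compared through higher-order properties (Cressie & Read, 1984; Baggerly, 1998; Corcoran, 1998). When the dimension grows, the choice can decide whether the limit holds at all.

Call $\phi:R\to[0,\infty]$ a divergence if it is convex, lower semicontinuous and three times continuously differentiable near 1, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=2$. A divergence never depends on $n$ or $p$. For a random sample $X_1,\ldots,X_n$ in $R^p$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$, put

$$T_n(\phi)=\inf\Big\{\sum_{i=1}^n\phi(n\pi_i):\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_iX_i=\mu\Big\}.\tag{1}$$

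The empirical likelihood ratio corresponds to $\phi(w)=2(w-1-\log w)$. The least-squares empirical likelihood ratio (Brown & Chen, 1998) corresponds to $\phi(w)=(w-1)^2$. For $p\to\infty$, Wilks' theorem takes the form

$$(2p)^{-1/2}\{T_n(\phi)-p\}\to N(0,1)\tag{2}$$

in distribution.

For empirical likelihood, Hjort et al. (2009) proved (2) for bounded data when $p=o(n^{1/3})$. Chen et al. (2009) obtained rates approaching $n^{1/2}$, which they expected to be optimal. For the least-squares statistic they obtained $p=o(n^{2/3})$, and they concluded that it is the less sensitive of the two to dimension. Liu et al. (2013) relaxed the model and proposed a different calibration. Shen & Xu (2026) proved (2) for empirical likelihood with sub-Gaussian data when $p=o\{(n/\log n)^{2/3}\}$, close to the parametric rate of Portnoy (1988). For normal-theory likelihood ratio tests of means, He et al. (2021) found the boundary $n^{2/3}$, which moves to $n^{4/5}$ after Bartlett correction. When $p$ is proportional to $n$, Hotelling's statistic is asymptotically normal with different normalizing constants (Bai & Saranadasa, 1996; Pan & Zhou, 2011).

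The comparison made by Chen et al. (2009) raises the question of how far (2) can be extended by changing the divergence. We answer it up to a constant factor. Under their model, with eight moments, one fixed divergence satisfies (2) for all $p\to\infty$ with $p\le an/\log n$. For normal data, no divergence satisfies (2) for all sequences $p=O(n/\log n)$ tending to infinity.

Both results come from a function of one variable that describes the bias of $T_n(\phi)$. A suitable $\phi$ makes this function exponentially small at the origin. Its analyticity prevents any $\phi$ from making it smaller than every exponential.

## 2. PRELIMINARIES

We use the model of Bai & Saranadasa (1996) in the form adopted by Chen et al. (2009). Let $X_i=\Gamma Z_i+\mu$, where $\Gamma$ is $p\times m$, $\Gamma\Gamma^{\rm T}=\Sigma$, and

$$E(Z_i)=0,\quad {\rm var}(Z_i)=I_m,\quad E(Z_{il}^{4k})\le C,\quad E\Big(\prod_lZ_{il}^{\alpha_l}\Big)=\prod_lE(Z_{il}^{\alpha_l})\tag{3}$$

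for all nonnegative integers $\alpha_l$ with sum at most $4k$. The distribution may change with $n$, but $k$ and $C$ may not. The components of $Z_i$ need not be independent.

The statistic (1) depends on the data only through $Y_i=\Sigma^{-1/2}(X_i-\mu)$, so no condition on the eigenvalues of $\Sigma$ is needed. A polynomial of degree at most $4k$ in $Z_i$ has the same expectation as it would have with independent components. Hence, for all vectors $a$ and symmetric matrices $A$,

$$E\{(a^{\rm T}Y_i)^{4k}\}\le C|a|^{4k},\qquad {\rm var}(Y_i^{\rm T}AY_i)\le C\,{\rm tr}(A^2).\tag{4}$$

Here $|\cdot|$ is the Euclidean norm and $C$ is a generic constant. These are the only consequences of (3) that we use.

Call a divergence regular if it is infinitely differentiable on $R$, $1\le\phi''\le4$, and $\phi''=2$ outside a bounded set. The least-squares divergence is regular. Any divergence that is infinitely differentiable near 1 coincides near 1 with a regular one, obtained by multiplying $\phi''-2$ by a smooth cut-off function. To pass between the two we use either of the following assumptions.

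*Assumption 1.* The dimension satisfies $p=o(n^{1-1/(2k)})$.

*Assumption 2.* The dimension satisfies $p=o(n/\log n)$, and $E\exp\{(a^{\rm T}Y_i)^2/C\}\le2$ for all unit vectors $a$.

Let $G$ be a standard normal variable. The bias function of a divergence is

$$B(b)=\min_{E(W)=1}E\{\phi(W)+bW^2-2b^{1/2}WG\}\qquad(b>0),\tag{5}$$

where $W$ ranges over square-integrable functions of $G$. For least squares, $B(b)=b^2/(1+b)$.

The motivation for (5) comes from Gaussian comparison theory (Amelunxen et al., 2014; Thrampoulidis et al., 2018). For normal data, the last constraint in (1) acts like the requirement $\{E(WG)\}^2/E(W^2)\ge p/n$ on a typical weight $W=n\pi_i$. Minimizing the last two terms of (5) over $b$ gives minus this ratio. Thus $B$ measures the excess of $T_n(\phi)/n$ over $p/n$.

We also need the conjugate function $L(s)=\sup_w\{sw-\phi(w)/2\}$ and its derivatives $L_j=L^{(j)}(0)$. They satisfy $L_0=0$ and $L_1=L_2=1$.

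## 3. EFFECTS OF THE DIVERGENCE

We first show that the bias has the same form for every distribution in the model, up to an error negligible in (2).

**THEOREM 1.** *Suppose that (3) holds with $k\ge2$, that $p\to\infty$ and $p=o(n)$, and that $\phi$ is regular. There are numbers $b_n$, depending only on $\phi$, $n$ and $p$, such that $nb_n/p\to1$ and*

$$(2p)^{-1/2}\{T_n(\phi)-p-nB(b_n)\}\to N(0,1)\tag{6}$$

*in distribution. If Assumption 1 or 2 also holds, then ${\rm pr}\{T_n(\tilde\phi)=T_n(\phi)\}\to1$ for every divergence $\tilde\phi$ that coincides with $\phi$ near 1.*

The proof uses the leave-one-out method developed for regression by El Karoui (2018) and Sur et al. (2019). Since the components may be dependent, we obtain the required normal approximation from a martingale over the observations. See Louart (2026) for a related central limit theorem for regularized estimators.

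For regular $\phi$, the function $B$ has an asymptotic expansion $a_2b^2+a_3b^3+\cdots$ at zero. Its coefficients depend only on the derivatives of $\phi$ at 1, so they are defined for every divergence that is infinitely differentiable near 1. The first two are

$$a_2=1+\frac{L_3^2-L_4}{4},\qquad a_3=L_4-\frac{L_3^2}{2}-1-\frac{L_6-3L_3L_5+3L_3^2L_4-L_3^4}{24}.\tag{7}$$

The Cressie–Read divergence of index $\gamma$ has $\phi''(w)=2w^{\gamma-1}$ for $w>0$. The indices $-1$, $0$ and $1$ give empirical likelihood, exponential tilting and least squares.

**THEOREM 2.** *Suppose that (3) holds with $k\ge2$, that $p\to\infty$ and $p=o(n)$, and that $\phi$ is infinitely differentiable near 1.*

(i) *Suppose that $\phi$ is regular, or that Assumption 1 or 2 holds. If $a_{j+1}$ is the first nonzero coefficient, then (2) holds if and only if $p=o(n^{2j/(2j+1)})$.*

(ii) *Suppose that $k\ge3$ and $p=o(n^{5/6})$. For the Cressie–Read divergence of index $\gamma\ne(1\pm\sqrt{17})/2$, (2) holds if and only if $p=o(n^{2/3})$. For $\gamma=(1\pm\sqrt{17})/2$, it holds if and only if $p=o(n^{4/5})$.*

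In the Cressie–Read family $a_2=1+\gamma(1-\gamma)/4$. The rate of Chen et al. (2009) for least squares is therefore sharp for every sequence of distributions satisfying (3) with $k\ge2$. However, least squares has no advantage over empirical likelihood. The boundaries are the same, and its leading bias $p^2/n$ is twice as large. The divergences that Corcoran (1998) found to be Bartlett correctable agree with empirical likelihood to fourth order, so they all have $a_2=1/2$.

Outside the Cressie–Read family, all the coefficients can be removed at once by a convergent power series.

**THEOREM 3.** *There are a constant $a>0$ and a regular divergence $\phi_*$, analytic near 1 with*

$$\phi_*(1+u)=u^2-\frac{u^4}{3}+\frac{11u^6}{45}+\cdots,$$

*such that $T_n(\phi_*)$ satisfies (2) whenever (3) holds with $k\ge2$, $p\to\infty$ and $p\le an/\log n$. If Assumption 1 or 2 also holds, the conclusion remains true when the weights are required to be nonnegative.*

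Our final result shows that no divergence achieves a larger order. It needs no smoothness away from 1, and it covers divergences that restrict the range of the weights.

**THEOREM 4.** *Let $\phi$ be any divergence and let the data be normally distributed. There are a constant $A>0$, depending on $\phi$, and a sequence of pairs $(n,p)$ with $n\to\infty$ and $(p\log n)/n\to A$, along which $(2p)^{-1/2}\{T_n(\phi)-p\}$ tends in probability to $+\infty$ or to $-\infty$.*

Along this sequence, the coverage of the confidence region calibrated by $\chi^2_p$ tends to zero or to one. Theorems 3 and 4 match in order, but we have not determined the best constant $a$.

Theorem 4 concerns the statistic (1) with the normalization in (2), as considered by Chen et al. (2009). It does not rule out recentring or transforming the statistic. Indeed, (6) gives a distribution-free recentring for regular divergences and all $p=o(n)$. The constraint $\sum\pi_i=1$ is also essential to the proof, since it forces $B(b)\ge b-1$ and so prevents $B$ from vanishing identically.

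## 4. NUMERICAL RESULTS

Table 1 gives the leading standardized bias $a_{j+1}p^{j+1}n^{-j}(2p)^{-1/2}$ at three pairs $(n,p)$ considered by Chen et al. (2009). The entries are computed from (7). They are not simulated, and they omit higher-order terms.

Table 1. *Leading standardized bias of Cressie–Read statistics*

| Index $\gamma$ | First nonzero coefficient | (200, 43) | (400, 58) | (800, 72) |
|---|---|---|---|---|
| $(1+\sqrt{17})/2$ | $a_3\approx-5.68$ | −1.22 | −0.64 | −0.28 |
| $1$ or $0$ | $a_2=1$ | 1.00 | 0.78 | 0.54 |
| $-1$ | $a_2=1/2$ | 0.50 | 0.39 | 0.27 |
| $(1-\sqrt{17})/2$ | $a_3\approx0.51$ | 0.11 | 0.06 | 0.02 |
| $-2$ | $a_2=-1/2$ | −0.50 | −0.39 | −0.27 |

The two exceptional indices have the same boundary, but the constant is about eleven times smaller at $\gamma\approx-1.56$. This index lies between empirical likelihood and Neyman's chi-squared.

## APPENDIX

### *Technical details*

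We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or of the length of a random vector.

For a divergence $\phi$, put $\rho(u)=\phi(1+u)/2$ and

$$N_b(y)=\max_u\{yu-\rho(u)-bu^2/2\}.$$

This function is convex, tends to infinity with $|y|$, and satisfies $0\le N_b(y)\le y^2/(2b)$. The maximizer is $N_b'(y)$, and $|N_b'(y)|\le|y|/b$.

**LEMMA 1.** *For $\sigma,b>0$, the function $EN_b\{\sigma(\theta+G)\}$ has a unique minimizer $\theta$. The variable $W_{\sigma,b}=1+N_b'\{\sigma(\theta+G)\}$ has mean one and is continuous in $(\sigma,b)$ in $L^2$. Also, $2\sigma(\theta+G)-2b(W_{\sigma,b}-1)$ is a subgradient of $\phi$ at $W_{\sigma,b}$. The minimum in (5) is attained at $W_{\sqrt b,b}$, and*

$$B(b)=b-2\min_\theta EN_b\{b^{1/2}(\theta+G)\}\ge b-1.\tag{A1}$$

*If $\sigma\to0$ with $b/\sigma^2$ bounded away from zero and infinity, then $\theta\to0$ and $\|W_{\sigma,b}-1-\sigma G\|_2=o(\sigma)$.*

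*Proof.* Normal smoothing makes the function of $\theta$ strictly convex, and it tends to infinity with $|\theta|$. Its first-order condition is $E(W_{\sigma,b})=1$. Continuity of $\theta$, $W_{\sigma,b}$ and the minimum follows from uniqueness and dominated convergence. The subgradient statement is the optimality condition in the definition of $N_b$.

If $W=1+U$ and $E(U)=0$, the expectation in (5) equals

$$b-2E\{b^{1/2}(\theta+G)U-\rho(U)-bU^2/2\}.$$

Pointwise maximization gives the equality in (A1). Taking $\theta=0$ and using $N_b(y)\le y^2/(2b)$ gives the inequality.

Finally, $N_b'(y)=y/(1+b)+O(y^2)$ in a fixed neighbourhood of zero. Outside it we use $|N_b'(y)|\le|y|/b$ and the normal tail bound. Thus $\sigma^{-1}N_b'\{\sigma(\theta+G)\}-(\theta+G)\to0$ in $L^2$, uniformly for $|\theta|\le1$. The last assertion follows from the first-order condition. □

Until the end of the proof of Theorem 1, its assumptions are in force. Then $1/2\le L''\le2$, and $L'''$ has compact support. Put

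$$x_i=(1,Y_i^{\rm T})^{\rm T},\quad e=E(x_i),\quad d=p+1,\quad c=d/n,\quad\epsilon=d^{1/2}/n.$$

Thus $E(x_ix_i^{\rm T})=I_d$, the bounds (4) hold for $x_i$, and $\|x_i\|_8=O(d^{1/2})$. Also $n\epsilon^2=c\to0$, $n^{-1}=o(\epsilon)$ and $\epsilon=o(c)$.

For $J\subset\{1,\ldots,n\}$ with at least $n-2$ elements, let $X_J$ have rows $x_l^{\rm T}$ $(l\in J)$, and define

$$\Psi_J(\beta)=\sum_{l\in J}L(x_l^{\rm T}\beta)-ne^{\rm T}\beta+|\beta|^2/2.$$

Let $\beta_J$ be its minimizer and $H_J$ its Hessian at $\beta_J$. For the full sample write $\Psi$, $\hat\beta$ and $H$.

Oliveira (2016) proved the following. If $E(x_ix_i^{\rm T})=I_d$ and the fourth moments of unit linear forms are bounded, then, with probability at least $1-\delta$, the smallest eigenvalue of $n^{-1}\sum x_ix_i^{\rm T}$ is at least $1-C[\{d+2\log(2/\delta)\}/n]^{1/2}$. Consequently $k_J=1+n\|(I+X_J^{\rm T}X_J)^{-1}\|$, which never exceeds $n+1$, is at most 3 outside an event of probability $O(e^{-n/C})$. We write $K$ for any quantity of the form $Ck_J^C$. All its moments are bounded in $n$.

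Every Hessian of $\Psi_J$, and every average $\bar H$ of such Hessians, satisfies

$$\|\bar H^{-1}\|\le K/n,\qquad\|\bar H^{-1}X_J^{\rm T}\|\le Kn^{-1/2},\qquad\|X_J\bar H^{-1}X_J^{\rm T}\|\le2.\tag{A2}$$

Since $\beta_J=-\bar H^{-1}(\sum_Jx_l-ne)$ for such an average,

$$|\beta_J|\le K\min\Big(1,\Big|n^{-1}\sum_Jx_l-e\Big|\Big),\qquad\|\beta_J\|_{4k}=O(c^{1/2}).\tag{A3}$$

The last bound follows from the Marcinkiewicz–Zygmund inequality on $\{k_J\le3\}$, and from $|\beta_J|\le K$ on its complement.

For $b\ge0$, let $S(y,b)$ solve $S+bL'(S)=y$, and put $w(y,b)=L'\{S(y,b)\}$. The mean value theorem and implicit differentiation give

$$|S|\le|y|+\min(b,2),\quad|w|\le1+2|y|,\quad\partial_yS=\{1+bL''(S)\}^{-1},\quad\partial_bS=-w\,\partial_yS.\tag{A4}$$

**LEMMA 2.** *Let $i\notin J$ and $J'=J\cup\{i\}$, and let $\tilde H$ be the Hessian of $\Psi_J$ at $\beta_{J'}$. Put*

$$\Delta=\beta_{J'}-\beta_J,\quad t=x_i^{\rm T}\beta_J,\quad s=x_i^{\rm T}\beta_{J'},\quad W=L'(s),\quad h=x_i^{\rm T}H_J^{-1}x_i,\quad\tilde h=x_i^{\rm T}\tilde H^{-1}x_i.$$

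*Then $s=S(t,\bar h)$ for some $0\le\bar h\le K|x_i|^2/n$. Conditionally on the observations in $J$, and for every vector $a$,*

$$\|\Delta\|_4\le K\epsilon,\qquad\|a^{\rm T}\Delta\|_2\le K|a|/n,\tag{A5}$$

$$\|s-t+hW\|_{4/3}+\|\tilde h-h\|_{4/3}\le Kc^{1/2}\epsilon,\tag{A6}$$

$$\|{\rm tr}(H_{J'}^{-1})-{\rm tr}(H_J^{-1})\|_2\le K\epsilon n^{-1/2}.\tag{A7}$$

*Proof.* All $L^q$ norms in this proof are conditional. As $\nabla\Psi_J(\beta_{J'})=-Wx_i$, we have $\Delta=-W\bar H^{-1}x_i$. This proves the first assertion. By (A2)–(A4),

$$\|W\|_8\le K,\qquad\|\Delta\|_4\le K\epsilon,\qquad\|X_J\Delta\|_4\le Kc^{1/2}.$$

Put $z=X_JH_J^{-1}x_i$, $\zeta=(\sum z_l^4)^{1/2}$ and $\alpha_l=|H_J^{-1}x_l|^2$. By (A2), $\alpha_l\le K/n$ and $\sum\alpha_l\le Kc$, so $\sum\alpha_l^2\le K\epsilon^2$. Minkowski's inequality and (4) give $\|\zeta\|_4\le K\epsilon$.

The gradient of $\Psi_J$ at $\beta_J-WH_J^{-1}x_i$ is $-Wx_i+X_J^{\rm T}g$, where $|g_l|\le CW^2z_l^2$. Hence $r=\Delta+WH_J^{-1}x_i$ equals $-\bar H^{-1}X_J^{\rm T}g$ for another average $\bar H$. Since $|g|\le CW^2\zeta$,

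$$\|X_Jr\|_2\le K\epsilon,\qquad\|r\|_2\le K\epsilon n^{-1/2}\le K/n.$$

This completes (A5). It also bounds the first term in (A6), because $s-t+hW=x_i^{\rm T}r$.

Write $\tilde H-H_J=X_J^{\rm T}DX_J$, where $D$ is diagonal with $|D_l|\le C|x_l^{\rm T}\Delta|$. Using $X_J\Delta=-Wz+X_Jr$, we obtain

$$|h-\tilde h|\le|X_J\tilde H^{-1}x_i|\,|Dz|\le Kn^{-1/2}|x_i|\,(|W|\zeta+|z|\,|X_Jr|).$$

As $|z|\le Kn^{-1/2}|x_i|$, Hölder's inequality completes (A6).

Since $H_{J'}=\tilde H+L''(s)x_ix_i^{\rm T}$, the traces of the inverses of $H_{J'}$ and $\tilde H$ differ by at most $K|x_i|^2/n^2$. Two applications of the resolvent identity, together with (A2), give

$${\rm tr}(\tilde H^{-1}-H_J^{-1})=-\sum\alpha_lD_l+O\Big(\sum\alpha_lD_l^2\Big)=-\tilde\alpha^{\rm T}X_J\Delta+O(K|X_J\Delta|^2/n),$$

where $\tilde\alpha_l=\alpha_lL'''(x_l^{\rm T}\beta_J)$. The vector $\tilde\alpha$ does not involve $x_i$, and $|\tilde\alpha|\le K\epsilon$. Therefore

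$$\tilde\alpha^{\rm T}X_J\Delta=-Wx_i^{\rm T}H_J^{-1}X_J^{\rm T}\tilde\alpha+\tilde\alpha^{\rm T}X_Jr$$

has $L^2$ norm at most $K(\epsilon n^{-1/2}+\epsilon^2)$. The other terms have $L^2$ norm at most $K\epsilon^2$. Since $\epsilon\le n^{-1/2}$, (A7) follows. □

From now on take $i=1$ and $J=\{2,\ldots,n\}$ in the notation of Lemma 2, and let $G$ be independent of the data. Put

$$\eta=E(t),\qquad v=E|\beta_J-E\beta_J|^2,\qquad b=E(h).$$

Then $\eta$, $\|t\|_8$ and $\|s\|_4$ are $O(c^{1/2})$, while $v$ and $b$ are $O(c)$.

We use the Efron–Stein inequality in the form ${\rm var}(F)\le\sum_jE(F-F_j)^2$, where $F_j$ is any variable not involving $x_j$. With (A7) it gives ${\rm var}\{{\rm tr}(H_J^{-1})\}=O(\epsilon^2)$. Then (4) gives

$$\|h-b\|_2=O(\epsilon).\tag{A8}$$

**LEMMA 3.** *There is a random variable $V$, with $E(V)=v$ and $\|V-v\|_2=O(\epsilon)$, having the following property. If the derivatives of $g$ of orders two to four are bounded by $C$, and $\omega$ is a function of $x_1$ with $\|\omega\|_4\le C$, then*

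$$E[\omega\{g(t)-g(x_1^{\rm T}E\beta_J+v^{1/2}G)\}]=\tfrac12E\{\omega(V-v)g''(t)\}+O(c\epsilon).$$

*Proof.* Let $E_j$ denote expectation given $x_1,\ldots,x_j$. For $j\ge2$, put

$$\xi_j=(E_j-E_{j-1})\beta_J=(E_j-E_{j-1})(\beta_J-\beta_{J\setminus\{j\}}),\qquad Q_j=E_{j-1}(\xi_j\xi_j^{\rm T}).$$

These do not involve $x_1$. By (A5), $\|\xi_j\|_4=O(\epsilon)$, and all moments of $n^2\|Q_j\|$ are bounded. Set $Q=\sum Q_j$ and $V=x_1^{\rm T}Qx_1$. Then $E(V)=v$ and $\|V\|_4=O(c)$, and (4) gives $\|V-{\rm tr}(Q)\|_2=O(\epsilon)$.

By (A3) and (A5), deleting one observation from $\beta_J$ changes $|\beta_J-E\beta_J|^2$, with the centring held fixed, by $O(c^{1/2}/n)$ in $L^2$. Its variance is therefore $O(\epsilon^2)$. Moreover,

$$|\beta_J-E\beta_J|^2-{\rm tr}(Q)=2\sum_j\xi_j^{\rm T}\sum_{l<j}\xi_l+\sum_j\{|\xi_j|^2-{\rm tr}(Q_j)\}.$$

The two martingales on the right have variances $O(c/n)$ and $O(n\epsilon^4)$. Hence $\|V-v\|_2=O(\epsilon)$.

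Define $P(y,\tau)=Eg(y+\tau^{1/2}G)$ for $\tau\ge0$, and $P(y,\tau)=g(y)+\tau g''(y)/2$ for $\tau<0$. The derivative $\partial_\tau P=Eg''(y+\tau_+^{1/2}G)/2$ is Lipschitz in $\tau$. If a variable $D$ has mean zero and variance $q$, Taylor's theorem therefore gives

$$|EP(y+D,\tau-q)-P(y,\tau)|\le C\{E|D|^3+q^2+q(q-\tau)_+\}.$$

When $\tau<q$, this uses a second-order expansion of $g$ and a first-order expansion of $g''$.

Apply this bound conditionally, with $D=x_1^{\rm T}\xi_j$ and $q=q_j=x_1^{\rm T}Q_jx_1$, starting from $(y,\tau)=(x_1^{\rm T}E\beta_J,v)$. The path ends at $(t,v-V)$, where

$$P(t,v-V)=g(t)-\tfrac12(V-v)g''(t)+O\{(V-v)^2\}.$$

After multiplication by $\omega$, the total error is at most

$$CE\Big[|\omega|\Big\{\sum_j|x_1^{\rm T}\xi_j|^3+\sum_jq_j^2+(V+v)|V-v|\Big\}\Big]=O(n\epsilon^3+n\epsilon^4+c\epsilon)=O(c\epsilon).\qquad\square$$

*Proof of Theorem 1.* Put $s_i=x_i^{\rm T}\hat\beta$, $W_i=L'(s_i)$ and $\tilde T=-2\min\Psi$. The first-order condition, and the identity $\phi\{L'(s)\}=2\{sL'(s)-L(s)\}$, give

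$$\sum W_ix_i+\hat\beta=ne,\qquad\tilde T=\sum\phi(W_i)+|\hat\beta|^2.\tag{A9}$$

When the $x_i$ span $R^d$, Lagrange duality gives $T_n(\phi)=-2\min\{\Psi(\beta)-|\beta|^2/2\}$. If $\beta^0$ is the minimizer, the optimal weights are $n\pi_i=L'(x_i^{\rm T}\beta^0)$. The eigenvalue bound above gives $|\beta^0|=O_p(c^{1/2})$ and $|\beta^0-\hat\beta|=O_p(c^{1/2}/n)$. In particular $0\le T_n(\phi)-\tilde T\le|\beta^0|^2=o_p(1)$, so it suffices to study $\tilde T$.

*Step 1: the distribution of $s$.* We claim that

$$E\psi(s)=E\psi\{S(\eta+v^{1/2}G,b)\}+O(c^{1/2}\epsilon)\tag{A10}$$

whenever $\psi'(0)$ and the derivatives of $\psi$ of orders two to four are bounded.

We have $|s-S(t,h)|\le|s-t+hW|$. By (A4) and (A6), replacing $s$ by $S(t,h)$ costs $O(c^{1/2}\epsilon)$. Also, by (A4),

$$\partial_b\psi\{S(y,b)\}=-\psi'(0)+O(|y|+y^2+b).$$

As $E(h-b)=0$, it follows from (A8) that replacing $h$ by $b$ has the same cost.

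Put $M=E\beta_J-\eta e$, so that $E(M^{\rm T}x_1)=0$. By (A9), $E(WM^{\rm T}x_1)=O(|M|/n)$. By (A4), (A6) and (A8), $\|W-w(t,b)\|_{4/3}=O(\epsilon)$. If $M\ne0$, Lemma 3 with $\omega=M^{\rm T}x_1/|M|$ and $g=w(\cdot,b)$ now gives

$$E\{M^{\rm T}x_1\,w(\eta+M^{\rm T}x_1+v^{1/2}G,b)\}=O(|M|\epsilon).$$

For $b\le1$ we have $\partial_yw\ge1/3$, so the left-hand side is at least $|M|^2/3$. Hence $|M|=O(\epsilon)$.

Apply Lemma 3 again, with $\omega=1$ and $g=\psi\{S(\cdot,b)\}$. Its derivative bounds hold because $L'''$ has compact support. We have

$$E\{(V-v)g''(t)\}=E[(V-v)\{g''(t)-g''(0)\}]=O(c^{1/2}\epsilon).$$

Removing the centred term $M^{\rm T}x_1$ from the argument of $g$ costs $O(|M|^2)$. This proves (A10).

*Step 2: the mean of $\tilde T$.* Multiply the first equation of (A9) by $e^{\rm T}$ and by $\hat\beta^{\rm T}$. Exchangeability and (A5) give $E(W)=1+O(n^{-1})$ and $E(Ws)=\eta+O(n^{-1})$.

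The identity $\sum L''(s_i)x_i^{\rm T}H^{-1}x_i=d-{\rm tr}(H^{-1})$ and the Sherman–Morrison formula give

$$E\frac{\tilde hL''(s)}{1+\tilde hL''(s)}=c+O(n^{-1}).$$

By (A6), we may replace $\tilde h$ by $h$ with error $o(\epsilon)$. The derivative of the fraction with respect to $h$ is $1+O(|s|+h)$. By (A8), we may then replace $h$ by its mean $b$, again with error $o(\epsilon)$.

Applying (A10) to these three equations yields

$$\Theta(\eta,v,b):=\{E(w)-1,\ E(wS)-\eta,\ bE(\partial_yw)\}=(0,0,c)+o(\epsilon),$$

where the functions are evaluated at $(\eta+v^{1/2}G,b)$. Differentiation of these expectations with respect to $v$ acts as $\partial_y^2/2$. Thus $\Theta$ is smooth up to the boundary of $\{v\ge0,b\ge0\}$ and extends smoothly across it. It vanishes at the origin, where its linear part is the nonsingular map $(\eta+L_3v/2-b,\ v-b,\ b)$.

By the inverse function theorem, $(\eta,v,b)$ is within $o(\epsilon)$ of the exact local solution $(\eta_0,v_0,b_0)$ of $\Theta=(0,0,c)$. Both $v_0$ and $b_0$ equal $c+O(c^2)$. Put $\sigma=v_0^{1/2}$ and $W_0=w(\eta_0+\sigma G,b_0)$. From (A9) and (A10),

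$$E(\tilde T)=nE\phi(W_0)+o(p^{1/2}).\tag{A11}$$

*Step 3: the bias function.* We have $\phi'(W_0)/2=\eta_0+\sigma G-b_0W_0$. The equation $\Theta=(0,0,c)$ and normal integration by parts give

$$E(W_0)=1,\qquad E(W_0G)=c^{1/2}\|W_0\|_2,\qquad b_0\|W_0\|_2=\sigma c^{1/2}.$$

Taking $W=W_0$ in (5) shows that $B(b')\le E\phi(W_0)-c$, where $b'=c/E(W_0^2)\sim c$.

By Lemma 1 and continuity, there is $b''\sim c$ for which $W''=W_{\sqrt{b''},b''}$ satisfies $E(W''G)=c^{1/2}\|W''\|_2$. Completing the square gives $B(b'')\ge E\phi(W'')-c$. By convexity and the Cauchy–Schwarz inequality,

$$E\phi(W'')-E\phi(W_0)\ge2\sigma E(W''G)-2b_0E(W_0W'')\ge0.$$

Hence $B(b')\le E\phi(W_0)-c\le B(b'')$. Since $B$ is continuous, (A11) becomes $E(\tilde T)=p+nB(b_n)+o(p^{1/2})$ for some $b_n\sim c$.

*Step 4: fluctuations.* Let $\hat\lambda$ and $\lambda_J$ consist of the last $p$ coordinates of $\hat\beta$ and $\beta_J$. Put $\bar Y=n^{-1}\sum Y_i$ and $\bar Y_J=n^{-1}\sum_JY_l$. By (A5) and Steps 1 and 2,

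$$E|\hat\lambda|^2\le v+|M|^2+o(c)=c+o(c).$$

By (A5), (A6) and (A8),

$$E(\hat\lambda^{\rm T}\bar Y)=E(s-e^{\rm T}\hat\beta)=-E(hW)+o(c)=-c+o(c).$$

As $E|\bar Y|^2=p/n$, it follows that $E|\hat\lambda+\bar Y|^2=o(c)$. Hence also $E|\lambda_J+\bar Y_J|^2=o(c)$.

The difference $\min\Psi-\min\Psi_J$ lies between $L(s)$ and $L(t)$. By Lemma 2, it therefore equals $t+O(c)$ in $L^2$. It follows that $\tilde T-n|\bar Y|^2$ differs from a variable not involving $x_1$ by

$$-2Y_1^{\rm T}(\lambda_J+\bar Y_J)+O(c),$$

which is $o(c^{1/2})$ in $L^2$. By the Efron–Stein inequality, ${\rm var}(\tilde T-n|\bar Y|^2)=o(p)$. Thus

$$T_n(\phi)=n|\bar Y|^2+nB(b_n)+o_p(p^{1/2}).$$

By (4), $n|\bar Y|^2-p=n^{-1}\sum_{i\ne j}Y_i^{\rm T}Y_j+o_p(1)$. Hall (1984, Theorem 1) shows that a degenerate $U$-statistic with kernel $\mathcal H$ is asymptotically normal if

$$\{E(\mathcal G^2)+n^{-1}E(\mathcal H^4)\}/\{E(\mathcal H^2)\}^2\to0,\qquad\mathcal G(y,y')=E\{\mathcal H(Y_1,y)\mathcal H(Y_1,y')\}.$$

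Here $\mathcal G=\mathcal H$, $E(\mathcal H^2)=p$ and $E(\mathcal H^4)=O(p^2)$. This proves (6).

*Step 5: localization.* By (4) and Chebyshev's inequality, $\max_i|x_i|^2=o_p(n)$. Let $\beta_{-i}$ be the minimizer with observation $i$ deleted. Lemma 2 gives $\max_i|s_i|\le\max_i|x_i^{\rm T}\beta_{-i}|+o_p(1)$.

Under Assumption 1, (A3) shows that the last maximum exceeds a fixed $\delta>0$ with probability $O(nc^{2k})=o(1)$. Under Assumption 2, (A3) gives $\max_i|\beta_{-i}|=O_p(c^{1/2})$. The same conclusion then follows from the conditional sub-Gaussian tail bound, because $c\log n\to0$.

Since $\max_i|x_i^{\rm T}(\beta^0-\hat\beta)|=o_p(1)$, the optimal weights satisfy $\max_i|n\pi_i-1|=o_p(1)$. With probability tending to one they are therefore a local minimizer for $\tilde\phi$, and by convexity a global one. □

*Proof of Theorem 2.* By Theorem 1 we may take $\phi$ to be regular. Put $f(y)=L(y)-y$ and $u=f'$. Then $N_b'(y)=u(s)$, where $s=y-bu(s)$. Lagrange's inversion formula gives the Taylor series at $(y,b)=(0,0)$:

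$$N_b(y)=f(y)+\sum_{j\ge1}\frac{(-b)^j}{(j+1)!}\,\partial_y^{j-1}\{u(y)^{j+1}\}.\tag{A12}$$

The function $EN_b(y+b^{1/2}G)$ is smooth up to $b=0$, and its second derivative in $y$ at the origin is one. By the implicit function theorem, its minimizer is smooth in $b$ and is $O(b)$. So $B$ has an asymptotic expansion determined by the $L_j$. The standardized bias in (6) is asymptotic to $2^{-1/2}a_{j+1}p^{j+1/2}n^{-j}$, which proves (i).

For bounded $\tau$, (A12) gives

$$\begin{aligned}EN_b(\tau b+b^{1/2}G)={}&\frac b2+b^2\Big(\frac{\tau^2}2+\frac{L_3\tau}2+\frac{L_4}8-\frac12\Big)\\&+b^3\Big(\frac{L_3\tau^3}6+\frac{L_4\tau^2}4+\frac{L_5\tau}8+\frac{L_6}{48}-\frac{\tau^2}2-\frac{3L_3\tau}2-\frac{3L_3^2}8-\frac{L_4}2+\frac12\Big)+O(b^4).\end{aligned}$$

The minimizer is $\tau=-L_3/2+O(b)$, and substitution into (A1) gives (7).

For the Cressie–Read family, $L'(s)=(1+\gamma s)^{1/\gamma}$ near zero, with the usual limit at $\gamma=0$. Thus $L_j=\prod_{l=1}^{j-2}(1-l\gamma)$ and $a_2=1+\gamma(1-\gamma)/4$. This vanishes exactly when $\gamma^2=\gamma+4$. In that case (7) reduces to $a_3=-(9\gamma+11)/6\ne0$, which proves (ii). □

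*Proof of Theorem 3.* Define an operator on power series by $\mathcal Ay^m=y^{m+2}/(m+1)$. For even $m$, applying $\mathcal A$ multiplies the expectation of $y^m$ at $y=b^{1/2}G$ by $b$. We shall find an even analytic function $f$, with $f(0)=0$ and $u=f'$, such that

$$f+\sum_{j\ge1}\frac{(-1)^j}{(j+1)!}\,\mathcal A^j\partial^{j-1}(u^{j+1})=\frac{y^2}2.\tag{A13}$$

For $m\ge j+1$,

$$\partial\mathcal A^j\partial^{j-1}y^m=\frac{m+j+1}{m+j}\Big(\prod_{l=0}^{j-2}\frac{m-j+2+l}{m-j+2+2l}\Big)y^{m+j},$$

and the coefficient lies in $[0,2]$. Give real power series the submultiplicative norm $\|\sum g_my^m\|_*=\sum|g_m|4^{-m}$. The derivative of (A13) is the fixed-point equation

$$u=y-\sum_{j\ge1}\frac{(-1)^j}{(j+1)!}\,\partial\mathcal A^j\partial^{j-1}(u^{j+1}).$$

For odd series with $\|u\|_*\le1/2$, the right-hand side is odd and has norm at most $1/4+\sum_{j\ge1}8^{-j}/(j+1)!<1/2$. Its Lipschitz constant is at most $2\sum_{j\ge1}8^{-j}/j!<1$. The contraction principle gives a convergent solution, which begins $u(y)=y+2y^3/3+3y^5/5+\cdots$.

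Define $\phi_*$ near 1 by $\phi_*(1)=0$ and $\phi_*'\{1+u(y)\}=2y$. Series inversion gives the expansion stated in the theorem. Extend $\phi_*$ to a regular divergence symmetric about 1. By symmetry, the minimum in (A1) is at $\theta=0$.

Near the origin, (A12) is now a convergent series $N_b(y)=\sum\nu_{jm}b^jy^{2m}$. Choose $r\in(0,1)$ such that it represents $N_b(y)$ for $0\le b,y^2\le r$, and such that $\sum|\nu_{jm}|(2r)^{j+m}<\infty$. Let $N^{(l)}$ be the sum of the terms with $j+m\le l$. Comparing terms of degree at most $2l$ in (A13) shows that $EN^{(l)}(b^{1/2}G)=b/2$ for every $l\ge1$.

Let $b\le r$. If $y^2\le r$, then $|N_b-N^{(l)}|\le C2^{-l}$. If $y^2>r$, then $|N^{(l)}|\le C(y^2/r)^l$, and the same bound holds for $N_b$ because $N_b(y)\le y^2$. Since $E(G^{2l})\le(2l)^l$,

$$|B(b)|\le C2^{-l}+C(2lb/r)^l.$$

Taking $l=\lfloor r/(4b)\rfloor$ gives $|B(b)|\le C\exp(-2a/b)$ for some $a>0$ and all small $b$. If $p\le an/\log n$, then $nB(b_n)\to0$, and (2) follows from Theorem 1. For nonnegative weights, apply the last part of Theorem 1 to the divergence that equals $\phi_*$ on $[0,\infty)$ and is infinite elsewhere. □

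The lower bound rests on the next lemma. From here on, $\phi$ is an arbitrary divergence.

**LEMMA 4.** *There are $A_0>0$ and a sequence $b\to0$ along which $|B(b)|\ge\exp(-A_0/b)$.*

*Proof.* Let $I$ be the interior of the interval on which $\rho$ is finite. Then

$$N_b(y)=\int_I\{y\,{\rm sgn}(u)-|\rho'(u)|-b|u|\}_+\,du.$$

Hence

$$R(\sigma,\theta):=EN_{\sigma^2}\{\sigma(\theta+G)\}=\sigma\int_I\chi\{|\rho'(u)|/\sigma+\sigma|u|-\theta\,{\rm sgn}(u)\}\,du,\tag{A14}$$

where

$$\chi(t)=E(G-t)_+=(2\pi)^{-1/2}e^{-t^2/2}\int_0^\infty xe^{-tx-x^2/2}\,dx.$$

The last expression is entire in $t$. When ${\rm Re}\,t$ is bounded below, $|\chi(t)|+|\chi'(t)|\le C\exp\{-{\rm Re}(t^2)/2\}$.

Let $\sigma$ and $\theta$ be complex with $|\arg\sigma|<\pi/4$, and put $\kappa=\cos(2\arg\sigma)$. For $x\ge0$, set $t=x/\sigma+\sigma|u|\pm\theta$ and $\tau=x/|\sigma|+|\sigma u|$. Then ${\rm Re}\,t\ge-|\theta|$, and

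$${\rm Re}(t^2)\ge\kappa\tau^2-2|\theta|\tau-|\theta|^2\ge\kappa\tau^2/2-3|\theta|^2/\kappa.\tag{A15}$$

Thus (A14) converges locally uniformly and defines a holomorphic function. For real arguments $\partial_\theta^2R>0$. By (A1) and the analytic implicit function theorem, $B$ is real analytic on $(0,\infty)$. Since $B(b)\ge b-1$, it cannot vanish on an interval.

For $\rho(u)=u^2/2$, the function (A14) equals $\sigma^2(1+\theta^2)/(2+2\sigma^2)$. We compare a general $\rho$ with this case, for $|\sigma|\le1/2$ and $|\theta|^2\le\kappa$. Choose $\delta>0$ such that $|\rho'(u)|\ge|u|/2$ and $|\rho'(u)-u|\le Cu^2$ for $|u|\le\delta$. By (A15), this range of $u$ contributes to the difference at most

$$C\int u^2\exp\{-\kappa u^2/(16|\sigma|^2)\}\,du\le C|\sigma|^3\kappa^{-3/2}.$$

For $|u|>\delta$, convexity gives $|\rho'(u)|\ge\delta/2$. The contribution of this range to either function is at most

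$$C\kappa^{-1/2}\exp\{-\kappa\delta^2/(16|\sigma|^2)\}\le C|\sigma|^3\kappa^{-2}.$$

Therefore

$$\sigma^{-2}R(\sigma,\theta)=(1+\theta^2)/2+O(|\sigma|\kappa^{-2}).$$

Cauchy's estimate gives $\sigma^{-2}\partial_\theta R=\theta+O(|\sigma|\kappa^{-5/2})$ for $|\theta|\le\kappa^{1/2}/2$. If $|\sigma|\kappa^{-3}$ is small enough, Rouché's theorem shows that $\partial_\theta R$ has exactly one zero $\theta(\sigma)$ inside this disc. This zero is simple, so it is holomorphic in $\sigma$. For real $\sigma$ it is real by uniqueness, and hence it is the minimizer in (A1). Thus $\sigma^2-2R\{\sigma,\theta(\sigma)\}$ is a bounded holomorphic extension of $B(\sigma^2)$ to this region.

Now put $\sigma^{-2}=z+z^{9/10}$, where ${\rm Re}\,z\ge z_0$ and $z_0$ is large. Then $\kappa\ge|z|^{-1/10}/C$ and $|\sigma|\kappa^{-3}\le C|z|^{-1/5}$. So $F(z)=B\{1/(z+z^{9/10})\}$ is bounded and holomorphic on this half-plane.

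Suppose that the lemma is false. For every $A_0>0$, the function $F(z)\exp\{A_0(z-z_0)\}$ is then bounded on $[z_0,\infty)$. It is also bounded by $\sup|F|$ on the line ${\rm Re}\,z=z_0$, and it grows at most exponentially. The Phragmén–Lindelöf principle, applied first in the two quadrants and then in the half-plane, bounds it by $\sup|F|$ throughout. Letting $A_0\to\infty$ gives $F=0$. Then $B$ vanishes on an interval, which is a contradiction. □

*Proof of Theorem 4.* For $r\ge0$, let

$$\mathcal C(r)=\Big\{w\in R^n:\sum w_i=n,\ \sum\phi(w_i)\le r\Big\},\qquad Z(r)=\max_{w\in\mathcal C(r)}\frac{(g^{\rm T}w)_+^2}{|w|^2},$$

where $g=(G_1,\ldots,G_n)^{\rm T}$ is standard normal. The set $\mathcal C(r)$ is compact and convex, and $Z(r)$ is the squared length of the projection of $g$ onto the cone that it generates. By the Gaussian Poincaré inequality, ${\rm var}\{Z(r)\}\le4n$.

The event $T_n(\phi)\le r$ occurs exactly when this cone has a nonzero point in the kernel of the matrix $(Y_1,\ldots,Y_n)$. For normal data, the kernel is a uniformly distributed subspace of codimension $p$. By Theorem I of Amelunxen et al. (2014), the probability of such an intersection tends to one if $n^{-1/2}\{EZ(r)-p\}\to\infty$, and to zero if this quantity tends to $-\infty$.

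Take the sequence in Lemma 4, pass to a subsequence on which $B(b)$ has constant sign, and set $n=\lceil\exp(10A_0/b)\rceil$. Then $n|B(b)|\ge n^{0.9}$ and $b\sim10A_0/\log n$.

For $\nu\in[1/2,2]$, to be chosen below, put $W=W_{\nu\sqrt b,\nu b}$ and $c=\{E(WG)\}^2/E(W^2)$. Let $W_i$ be the value of $W$ at $G=G_i$. We have $|W|\le Cb^{-1/2}(1+|G|)$. We also have $\phi(W)\le C(1+G^2)$, because $\rho\{N_b'(y)\}\le yN_b'(y)\le y^2/b$ for all $b>0$. By Chebyshev's inequality, with probability tending to one, the sums of $W_i$, $W_i^2$, $W_iG_i$, $G_i^2$ and $\phi(W_i)$ are all within $n^{0.6}$ of their means. We argue on this event.

Suppose first that $B(b)<0$, and take $\nu=1$. By Lemma 1, $c\sim b$ and $E\phi(W)\le c+B(b)$. Put

$$w_i=(1-n^{-1/4})W_i+n^{-1/4}w_0,$$

where $w_0=1+O(n^{-0.15})$ is chosen so that $\sum w_i=n$. By convexity, $w\in\mathcal C(r)$ for $r=nE\phi(W)+2n^{0.6}$. Also $(g^{\rm T}w)_+^2/|w|^2\ge nc-O(n^{3/4})$. The variance bound then gives $EZ(r)\ge nc-O(n^{3/4})$. For $p=\lfloor nc-n^{0.8}\rfloor$, it follows that, with probability tending to one,

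$$T_n(\phi)\le r\le p-n^{0.9}/2.$$

Suppose next that $B(b)>0$. By Lemma 1,

$$E(WG)-b^{1/2}E(W^2)=b^{1/2}\{\nu-1+o(1)\}$$

uniformly in $\nu$. By continuity, we can choose $\nu$ to make the left-hand side zero. Then $c=bE(W^2)\sim b$, and (5) gives $E\phi(W)\ge c+B(b)$.

Put $r=nE\phi(W)-n^{0.8}$. The subgradient inequality from Lemma 1 gives, uniformly over $w\in\mathcal C(r)$,

$$r\ge\sum\phi(w_i)\ge nE\phi(W)+2\nu b^{1/2}\Big(g^{\rm T}w-b^{1/2}\sum W_iw_i\Big)-O(n^{0.6}).$$

Hence $g^{\rm T}w\le b^{1/2}\sum W_iw_i$, and so $Z(r)\le b\sum W_i^2\le nc+n^{0.6}$. The variance bound gives $EZ(r)\le nc+2n^{0.6}$. For $p=\lceil nc+n^{0.8}\rceil$, it follows that, with probability tending to one,

$$T_n(\phi)>r\ge p+n^{0.9}/2.$$

In both cases $(p\log n)/n\to10A_0$, which completes the proof. □
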